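# Probabilistic Inference and Finite-Valued Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far linear time inference on probabilistic networks of bounded treewidth extends from logical properties to optimization problems. A network decides which constraints of an unweighted minimization problem are present, the network and the constraints together have treewidth $k$, and we want the exact expected optimum. For each fixed finite set of finite-valued cost functions and each fixed $k$, this takes polynomial time. Assuming the Exponential Time Hypothesis, it is shown that the best possible degree of the polynomial is $O(1)$, $\Theta(k)$, or $2^{\Theta(k)}$, and it is determined which case applies to each set. The last case occurs precisely when the basic linear programming relaxation is not exact. Under the same hypothesis, the degree is $\Theta(k)$ for the expected maximum flow with unit capacities and $\Theta(2^k)$ for the expected maximum cut, even when edges fail independently.

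## 1 Introduction

Bodlaender [3] joined the inference algorithm of Lauritzen and Spiegelhalter [13] to the theorem of Courcelle [6]. He showed that the probability of a fixed property in counting monadic second order logic can be computed with a linear number of arithmetic operations, if the moral graph of the network has bounded treewidth. Courcelle's theorem also holds for optimization problems [2]. Bodlaender asks whether his result has such a variant, and expects that more problems can be handled when polynomial time is allowed.

We study this question for finite-valued constraint satisfaction problems, which include minimum $s$-$t$ cut and maximum cut. The variables of a network switch constraints on and off, so the optimum is a random variable. At treewidth $k$, each single outcome can be solved in $2^{O(k)}n$ steps. The expected optimum can also be found in polynomial time, by computing a probability distribution over all possible dynamic programming tables. However, a table has exponentially many entries, so the *degree* of this polynomial is exponential in $k$.

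Assuming the Exponential Time Hypothesis (ETH), we determine when this can be avoided. After redundant domain values are removed, there are three cases.

- If all cost functions are sums of unary functions, the degree is $O(1)$.
- Otherwise, if the basic linear programming relaxation is exact, the best degree is $\Theta(k)$.
- In all remaining cases, the best degree is $2^{\Theta(k)}$.

So, under ETH, fixed parameter tractability survives only when the decision variables do not interact. The border between the last two cases is the border between the polynomial and the NP-hard problems on *general* graphs, found by Thapper and Živný [16]. Bounded treewidth makes the problems on both sides easy, and taking expectations separates them again. The algorithms allow dependent constraints, while the lower bounds hold for independent constraints and for pathwidth.

The closest earlier work is by Amarilli, Monet and Sagar [1]. They show that computing the probability of a path of length at most, or at least, a given number is in XP for treewidth and W[1]-hard for pathwidth. Such hardness shows that the degree is unbounded; our results give its rate of growth, for a whole family of problems. The treewidth complexity of deterministic finite-valued problems is studied in [10]. A degree that is exponential in a width parameter is known to be necessary, under ETH, for graph coloring and clique-width [7]. We know of no earlier bound of this kind for inference on bounded treewidth.

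Section 2 contains definitions and preparatory lemmas. The classification is proved in Section 3. Section 4 treats flows, cuts, and optimization problems in monadic second order logic, and Section 5 gives some open questions.

## 2 Preliminaries

We write $[P]$ for the value that is 1 if $P$ holds and 0 otherwise. Inequalities between functions are pointwise.

### 2.1 Valued constraints

A *language* $\Gamma$ on a finite domain $D$ is a finite set of functions $g:D^r\to\mathbb Z_{\ge0}$, of various arities $r$. The language is fixed, and constants in asymptotic notation may depend on it.

An *instance* consists of a set $X$ of *decision variables* and a list $C$ of *constraints*. A constraint $j$ applies a function of $\Gamma$ to a tuple of decision variables, its *scope*. Its cost under an assignment $\sigma:X\to D$ is denoted $f_j(\sigma)$. Constraints may be repeated, but have no weights. For $S\subseteq C$, put
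$$\mathrm{opt}(S)=\min_\sigma\sum_{j\in S}f_j(\sigma).$$

A function is *separable* if it is a constant plus a sum of functions of one variable each. We call $\Gamma$ *LP-tight* if, for every instance, there are real separable functions $\ell_j\le f_j$, each depending only on the scope of $j$, with
$$\min_\sigma\sum_{j\in C}\ell_j(\sigma)=\mathrm{opt}(C).\tag{1}$$
Maximizing the left side over all such $\ell_j$ is the dual of the basic linear programming relaxation. Thus $\Gamma$ is LP-tight exactly when that relaxation gives the optimum of every instance.

### 2.2 Random instances

As in [3], a *probabilistic network* $(G,\kappa)$ is a directed acyclic graph on a set $V$ of binary variables, with for each $v\in V$ a table $\kappa_v$ of probabilities conditional on its parents $par(v)$. The probability of a configuration on $V$ is the product of the corresponding entries. Entries are rational, and may be 0 or 1.

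A *random instance* consists of an instance, a network, and a *guard* $v_j\in V$ for each constraint $j$. It defines the random variable
$$\mathrm{OPT}=\mathrm{opt}(\{j\in C\mid v_j\text{ is true}\}).$$
It is *independent* if the network has no arcs and all guards are distinct.

Its hypergraph has vertex set $V\cup X$, a hyperedge $\{v\}\cup par(v)$ for each $v\in V$, and for each constraint a hyperedge consisting of its scope and its guard. A *tree decomposition* is a tree of vertex sets, called bags, such that each hyperedge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one. It is a *path decomposition* if the tree is a path.

A decomposition of width at most $k\ge1$ is part of the input, and $n$ is the input length. We count bit operations, and answers are fractions in lowest terms.

### 2.3 Cores and expressible functions

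Call $D'\subseteq D$ *sufficient* if every instance has an optimal assignment with values in $D'$. The language is a *core* if no proper subset of $D$ is sufficient (see [16, Lemma 6]). Restricting a language to a minimal sufficient set gives a core and changes no optimum. So it is enough to classify cores.

A function is *expressible* if it is obtained from a sum of functions of $\Gamma$, applied to variables and to constants from $D$, by minimizing over some of the variables. We call such a sum a *gadget*, and the minimized variables *auxiliary*. Up to positive scaling, these are the functions in $\langle\Gamma_c\rangle$ in the notation of [16].

**Theorem 1.** [16, Proposition 3, Theorem 6, Corollary 1] *Let $\Gamma$ be a core.*

1. *For each $a\in D$, some expressible unary function $u_a$ has $a$ as its only minimizer.*
2. *$\Gamma$ fails to be LP-tight if and only if some expressible binary function has exactly the minimizers $(a,b)$ and $(b,a)$, for some $a\ne b$.*

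The first part is due to Huber, Krokhin and Powell [11]. The next two lemmas adapt tools from [11, 16]. We include proofs of the forms that we need.

**Lemma 1.** *Let $\Gamma$ be a core. There is an instance $I_0$ on variables $(\xi_a)_{a\in D}$ whose optimal assignments are exactly the maps $\xi_a\mapsto\pi(a)$, where $\pi$ is a permutation of $D$ that leaves all functions of $\Gamma$ unchanged.*

*Proof.* For a map $\pi:D\to D$, let $w_\pi$ be the vector of all values $g(\pi(a_1),\dots,\pi(a_r))$, indexed by $g\in\Gamma$ and $(a_1,\dots,a_r)\in D^r$.

Suppose that a convex combination of vectors $w_\pi\ne w_{\mathrm{id}}$, with positive coefficients, is at most $w_{\mathrm{id}}$. Then each of these $\pi$ maps optimal assignments of any instance to optimal assignments. So $\pi(D)$ is sufficient, $\pi$ is a permutation, and $w_\pi$ is a rearrangement of $w_{\mathrm{id}}$. Comparing coordinate sums shows that the combination equals $w_{\mathrm{id}}$. This is impossible, as all these vectors have the same Euclidean length.

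By linear programming duality, there is therefore a nonnegative integer vector $\lambda$ with $\lambda\cdot w_\pi>\lambda\cdot w_{\mathrm{id}}$ whenever $w_\pi\ne w_{\mathrm{id}}$. Take the constraints $g(\xi_{a_1},\dots,\xi_{a_r})$ with multiplicities $\lambda$. Assignment $\pi$ costs $\lambda\cdot w_\pi$, so it is optimal exactly when $w_\pi=w_{\mathrm{id}}$. In that case $\pi(D)$ is sufficient, so $\pi$ is a permutation. $\square$

A *bit* is an ordered pair $(a,b)$ of distinct values such that $\{a,b\}$ is the set of minimizers of an expressible unary function. We read $a$ as 0 and $b$ as 1. Adding enough copies of this unary function *confines* a variable to the bit.

A function of 0/1 variables is *available* on given bits if it is the restriction of an expressible function to these bits, up to a positive factor and an additive constant. Available functions are closed under nonnegative rational combinations. By confinement, they are also closed under minimizing over a variable.

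**Lemma 2.** *Let $\Gamma$ be a core.*

1. *On every bit, each of $x$ and $-x$ is available, by fixing all but one argument of a single function of $\Gamma$.*
2. *If $\Gamma$ contains a non-separable function, then $-xy$ is available on some bit.*
3. *If $\Gamma$ is not LP-tight, then there is a bit on which both $xy$ and $-xy$ are available.*

*Proof.* (1) Let $a\neq b$. If changing one argument from $a$ to $b$ never increased a function of $\Gamma$, then $D\setminus\{a\}$ would be sufficient. So some such change gives an increase. The same holds with $a$ and $b$ exchanged.

Consequently, if $c_0+c_1x+c_2y+c_3xy$ is available on two bits and $c_3\ne0$, then so is every rational function of this form whose coefficient of $xy$ has the same sign.

(2) We first show that the bits form a connected graph on $D$. For $b\in D$ put $p_b=(u_a(b))_{a\in D}$, and consider the polyhedron
$$\Pi=\mathrm{conv}\{p_b\mid b\in D\}+\mathbb R_{\ge0}^D.$$
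The points $p_b$ are distinct. Each is a vertex, since it alone minimizes coordinate $b$ plus a small multiple of the coordinate sum. A bounded edge of $\Pi$ is the set of minimizers of a linear function with positive integer coefficients $\lambda_a$, and it contains no vertices except its ends. Hence $\sum_a\lambda_au_a$ shows that its ends form a bit. The graph of vertices and bounded edges of a pointed polyhedron is connected, as required.

A non-separable function has two arguments such that, after suitably fixing the others, the resulting binary function $g$ has
$$g(a,a')-g(b,a')-g(a,b')+g(b,b')\ne0$$
for some $a,b,a',b'$. Otherwise, the effect of changing one argument would never depend on the others. This expression is additive along paths from $a$ to $b$ and from $a'$ to $b'$. So we may assume that $(a,b)$ and $(a',b')$ are bits. The expression is then the coefficient $c_3$, and reversing the second bit if necessary makes it negative.

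Thus $[x\ne z]$ is available, with $x$ in the first bit and $z$ in the second. Now $[x\ne y]=\min_z([x\ne z]+[y\ne z])$ is available on the first bit, and hence so is $-xy$.

(3) Let $h$ be the function of Theorem 1(2). The function $\min_yh(x,y)$ shows that $(a,b)$ is a bit, and on this bit $h$ has $c_3>0$. So $xy$ and $[x=y]$ are available. Finally, $[x\ne y]=\min_z([x=z]+[z=y])$ gives $-xy$. $\square$

### 2.4 The Exponential Time Hypothesis and bin systems

By the sparsification lemma [12], ETH gives a $\delta>0$ such that 3-SAT has no deterministic $O(2^{\delta\nu})$ time algorithm, where $\nu$ is the number of variables plus the number of clauses.

A *$K$-bin system of size $T\geq 1$* has $K$ *global* bins, $2T$ *local* bins, and $2T$ *items*. Each item belongs to one global bin and two local bins. Viewed as edges between local bins, the items form disjoint even cycles that cover the local bins; length two is allowed. Each bin $q$ has an integer *demand* $d_q\ge0$. Local demands are 1, and global demands sum to $T$.

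For a set $J$ of items, let $J_q$ be the number of its items in bin $q$. We call $J$ a *solution* if $J_q=d_q$ for all $q$. Every solution has $T$ items. The following lemma uses a familiar grouping argument; compare [15].

**Lemma 3.** *Assume ETH. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $K$, one cannot decide in time $O(T^{\varepsilon K})$ whether a $K$-bin system has a solution.*

*Proof.* Write a 3-SAT formula as $\nu$ equations in 0/1 unknowns. For each variable, the unknowns of its two literals sum to 1. For each clause, the unknowns of its three literals and two new unknowns sum to 3.

Divide the equations into $K-1$ groups of size at most $\lceil\nu/(K-1)\rceil$. Add the equations of each group with multipliers $1,6,6^2,\dots$. Every left side is at most 5, so there are no carries. We obtain an equivalent system
$$\sum_i w_{iq}u_i=d_q\qquad(1\le q<K).$$
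Put $T=\sum_{i,q}w_{iq}$. Then $\sum_{q<K}d_q\le T=O(6^{\nu/(K-1)})$.

For each unknown $u_i$, take a cycle of $2\sum_qw_{iq}$ items, alternately called *on* and *off*. Put $w_{iq}$ of its on-items in global bin $q$. Put all off-items in global bin $K$, with demand $T-\sum_{q<K}d_q$.

The local demands force us to take, in each cycle, exactly the on-items or exactly the off-items. Read this choice as the value of $u_i$. The first $K-1$ global demands are then the equations, and the last follows from them.

Choose $\varepsilon$ with $6^{2\varepsilon}<2^\delta$. For large $K$, both the construction and an $O(T^{\varepsilon K})$ algorithm take time $O(2^{\delta\nu})$. $\square$

## 3 Main results

We can now state the classification. A language of separable functions is LP-tight, so every core falls under exactly one of the three cases.

**Theorem 2.** *Let $\Gamma$ be a core on $D$, and consider random instances with a tree decomposition of width at most $k$.*

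1. *If all functions of $\Gamma$ are separable, then $\mathbb E[\mathrm{OPT}]$ can be computed in time $2^{O(k)}n^{O(1)}$.*
2. *If $\Gamma$ is LP-tight and contains a non-separable function, then the distribution of $\mathrm{OPT}$ can be computed in time $2^{O(k^2)}n^{O(k)}$. Under ETH, $\mathbb E[\mathrm{OPT}]$ cannot be computed in time $O(n^{\gamma k})$.*
3. *If $\Gamma$ is not LP-tight, then the distribution of $\mathrm{OPT}$ can be computed in time $n^{O(|D|^k)}$. Under ETH, $\mathbb E[\mathrm{OPT}]$ cannot be computed in time $O(n^{\gamma2^k})$.*

*Here $\gamma>0$ depends only on $\Gamma$. The lower bounds hold for every sufficiently large fixed $k$, even for independent instances with a path decomposition of width at most $k$.*

### 3.1 The algorithms

By adding nodes, we may assume that the decomposition is rooted and binary, and that the root bag is empty. We may also assume that each table $\kappa_v$ and each constraint is assigned to one leaf whose bag contains its hyperedge. Write the bag of node $i$ as $V_i\cup X_i$, with $V_i\subseteq V$ and $X_i\subseteq X$. Let $C_i$ be the set of constraints assigned in the subtree of $i$. Put $W=\sum_j\max f_j=O(n)$.

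At node $i$, the *cost table* of a set $S\subseteq C$ is the function $A_S:D^{X_i}\to\{0,\dots,W\}$ given by
$$A_S(\tau)=\min\Big\{\sum_{j\in S}f_j(\sigma)\ \Big|\ \sigma\text{ extends }\tau\Big\}.$$
Ordinary dynamic programming computes it in time $2^{O(k)}n^{O(1)}$. Constraints inside and outside $C_i$ share only decision variables of $X_i$. So, for $S\subseteq C_i$ and $S'\subseteq C\setminus C_i$,
$$\mathrm{opt}(S\cup S')=\min_\tau\big(A_S(\tau)+A_{S'}(\tau)\big).\tag{2}$$

A *test set* for $i$ is a set $P_i$ of functions $D^{X_i}\to\mathbb Q$ with the following property. For all $S'\subseteq C\setminus C_i$ and $t\in\{0,\dots,W\}$, the function
$$S\mapsto[\mathrm{opt}(S\cup S')\ge t]\qquad(S\subseteq C_i)$$
is a linear combination of the functions $S\mapsto[p\le A_S]$, $p\in P_i$.

The next lemma applies the idea of the rank based approach of Bodlaender, Cygan, Kratsch and Nederlof [4] to probability distributions.

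**Lemma 4.** *Given a test set of size at most $F$ for each node, the distribution of $\mathrm{OPT}$ can be computed in time polynomial in $n$, $2^k$, $F$, and the length of the test sets.*

*Proof.* We use formal sums $\mu=\sum_S\mu(S)\langle S\rangle$ with rational coefficients, multiplied by the rule $\langle S\rangle\langle S'\rangle=\langle S\cup S'\rangle$.

For a configuration $x$ on $V_i$, define $\mu_{i,x}$ by summing over all extensions of $x$ to the network variables in the subtree of $i$. An extension contributes $\langle\{j\in C_i\mid v_j\text{ is true}\}\rangle$ times the product of its entries in the tables assigned in that subtree. At a leaf this is a single term. At other nodes,
$$\mu_{i,x}=\prod_{c\text{ child of }i}\ \sum_{x'}\mu_{c,x'},\tag{3}$$
where $x'$ ranges over the configurations on $V_c$ that agree with $x$. At the root we obtain the distribution of the set of present constraints.

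Call two sums over subsets of $C_i$ *equivalent* if they give the same value of
$$\sum_S\mu(S)\,[\mathrm{opt}(S\cup S')\ge t]\tag{4}$$
for all $S'\subseteq C\setminus C_i$ and $t\in\{0,\dots,W\}$. Different children have disjoint sets $C_c$. Hence replacing one $\mu_{c,x'}$ in (3) by an equivalent sum gives an equivalent result. At the root, (4) with $S'=\emptyset$ equals $\Pr(\mathrm{OPT}\ge t)$. So it suffices to evaluate (3) bottom-up, up to equivalence.

After each evaluation we shorten the sum. Associate with $S$ the vector $\phi(S)=([p\le A_S])_{p\in P_i}$. Among the sets in the sum, choose some whose vectors form a basis of the span of all vectors that occur. Express each other $\phi(S)$ in this basis, and replace $\langle S\rangle$ by the same combination of the chosen sets. This preserves $\sum_S\mu(S)\phi(S)$, so the new sum is equivalent to the old one. It has at most $F$ terms, and thus (3) never produces more than $(2^{k+1}F)^2$ terms.

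It remains to bound the numbers. By Cramer's rule, the coefficients used in one shortening have a common denominator, and this denominator and all numerators are at most $F!$ in absolute value. By induction on (3), a common denominator at node $i$ is the product of these denominators and of those of the table entries, taken over the subtree of $i$. A shortening multiplies the sum of the absolute values of the coefficients by at most $F\cdot F!$. So the bit lengths are at most $n$ plus the number of nodes times a polynomial in $2^k$ and $F$. $\square$

For any language, the set of all functions $D^{X_i}\to\{0,\dots,W\}$ is a test set. Indeed, the matrix $[p\le A]$, indexed by these functions, is triangular with unit diagonal in a suitable order. Every function of $A_S$ is therefore a combination of the tests, and (2) applies. This test set has size
$$(W+1)^{|D|^{|X_i|}},\tag{5}$$
which gives the algorithm of Theorem 2(3).

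If all functions are separable, write each as a sum of nonnegative integer unary functions. Then $\mathrm{OPT}$ is a sum of optima of random instances with one decision variable each. For these, (5) is $n^{O(1)}$. Linearity of expectation gives Theorem 2(1).

For LP-tight languages, we show that the two cost tables in (2) can be separated by a function with only $O(k)$ parameters. (Separation is also what gives convex set disjointness its small communication complexity [5].) There may be many separating functions, and we use the Euler characteristic to count them with total weight one.

**Lemma 5.** *If $\Gamma$ is LP-tight, then a test set for each node can be listed in time $2^{O(k^2)}n^{O(k)}$.*

*Proof.* Let $\mathcal L$ be the real vector space of separable functions on $D^{X_i}$. Its dimension is $m=1+|X_i|(|D|-1)=O(k)$. Consider the hyperplanes
$$\{\ell\in\mathcal L\mid\ell(\tau)=z\},\qquad\tau\in D^{X_i},\quad z\in\{-W,\dots,W\}.$$
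Their number $N$ is at most $2^{O(k)}n$. A *cell* is a nonempty set obtained by prescribing, for every pair $(\tau,z)$, whether $\ell(\tau)-z$ is negative, zero or positive. An arrangement of $N$ hyperplanes in dimension $m$ has at most $\sum_{r\le m}2^r\binom Nr\le(2N+1)^m$ cells.

We list the cells, with a rational point $p_Z$ in each cell $Z$, by inserting the hyperplanes one at a time and testing the three possible signs with linear programming. This takes time $2^{O(k^2)}n^{O(k)}$. We show that the points $p_Z$ form a test set.

Fix $S\subseteq C_i$, $S'\subseteq C\setminus C_i$ and $t\in\{0,\dots,W\}$, and put
$$Q=\{\ell\in\mathcal L\mid t-A_{S'}\le\ell\le A_S\}.$$

*Claim.* $Q$ is nonempty if and only if $\mathrm{opt}(S\cup S')\ge t$.

If $Q$ is nonempty, then $A_S+A_{S'}\ge t$, and we use (2). Conversely, suppose that $\mathrm{opt}(S\cup S')\ge t$. Take functions $\ell_j$ as in (1) for the instance $S\cup S'$. Define
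$$\ell(\tau)=\min_{\sigma\text{ extends }\tau}\ \sum_{j\in S}\ell_j(\sigma),$$
and define $\ell'$ likewise from $S'$. Minimizing a separable function over some variables leaves a separable function, so $\ell\in\mathcal L$. Also $\ell\le A_S$ and $\ell'\le A_{S'}$. The two sums share only variables of $X_i$, so (1) gives $\ell+\ell'\ge t$. Hence $\ell\ge t-A_{S'}$, and $\ell\in Q$. This proves the claim.

The set $Q$ is a bounded convex polytope, defined by hyperplanes of the arrangement. So it is the union of the cells $Z$ with $p_Z\in Q$, and the closures of these cells form a polytopal subdivision of $Q$. The Euler characteristic of $Q$ is 1 if $Q$ is nonempty and 0 otherwise. Therefore
$$[\mathrm{opt}(S\cup S')\ge t]=\sum_Z(-1)^{\dim Z}\,[p_Z\ge t-A_{S'}]\,[p_Z\le A_S].$$
This is a linear combination of the required form. $\square$

Lemmas 4 and 5 give the algorithm of Theorem 2(2).

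### 3.2 The lower bounds

We first encode a bin system by quadratic polynomials in 0/1 variables. The *graph* of such a polynomial joins two variables when their product occurs. The second part of the next lemma addresses $2^s$ bins with $s$ variables, a device also used in double-exponential lower bounds such as [14].

**Lemma 6.** *Fix $K$. From a $K$-bin system of size $T$ one can construct multilinear polynomials $R_{3T}$ and $R_{3T-1}$ of degree at most two, in $O(T)$ variables that include a variable $z_j$ for each item $j$. Their coefficients are integers of total absolute value $O(T)$. With*
$$m_\theta(J)=\min\Big(R_\theta+3\sum_{j\in J}z_j\Big),$$
*where the minimum is over all 0/1 assignments, every set $J$ of $T$ items satisfies*
$$m_{3T}(J)-m_{3T-1}(J)=[J\text{ is a solution}].\tag{6}$$
*Moreover, either of the following can be achieved.*

1. *No quadratic coefficient is positive, and the graphs have path decompositions of width at most $K+3$.*
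2. *If $K=2^s$, the graphs have path decompositions of width at most $s+4$.*

*Proof.* (1) Take a variable $c$ and a variable $y_q$ for each bin, and put
$$R_\theta=\theta(1-c)+\sum_qd_q\,c(1-y_q)+\sum_q\ \sum_{j\text{ in }q}y_q(1-z_j).\tag{7}$$
Each item is in three bins. So, whatever the other values are, it is optimal to set $z_j=0$ for $j\in J$ and $z_j=1$ for $j\notin J$. What remains is
$$\theta(1-c)+\sum_q\big(d_q\,c(1-y_q)+J_qy_q\big).\tag{8}$$
For $c=0$ the minimum is $\theta$. For $c=1$ it is the integer $\sum_q\min(d_q,J_q)$. If $|J|=T$, both the $d_q$ and the $J_q$ sum to $3T$. So this integer is at most $3T$, with equality exactly for solutions. This proves (6).

Deleting $c$ and the $K$ global variables $y_q$ from the graph leaves disjoint cycles, which have pathwidth two.

(2) Identify the global bins with $\{0,1\}^s$, and take new variables $\tau=(\tau_1,\dots,\tau_s)$. For global $q$, substitute $y_q=c\,[\tau=q]$ in (7). This is a product of $s+1$ literals.

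We again arrive at (8), with minimum $\theta$ for $c=0$. For $c=1$ the minimum is
$$\sum_{q\text{ local}}\min(1,J_q)+T+\min_{q\text{ global}}(J_q-d_q).$$
Let $|J|=T$. The local $J_q$ sum to $2T$, so the first term is at most $2T$, with equality exactly when all of them are 1. The global differences $J_q-d_q$ sum to zero, so the last term is at most zero, with equality exactly when all of them vanish. Thus (6) holds.

It remains to make the polynomial quadratic. The global $y_q$ sum to $c$, so for global $q$ we have
$$c(1-y_q)=c-y_q,\qquad y_q(1-z_j)=c-\sum_{q'\ne q\text{ global}}y_{q'}-y_qz_j.$$
Now each term that involves $\tau$ is the negative of a product of literals, where we treat a coefficient $d_q$ as $d_q$ copies. Replace each such term, using a new variable $u$, by means of the identity [8]
$$-\lambda_1\cdots\lambda_r=\min_{u\in\{0,1\}}u\,(r-1-\lambda_1-\dots-\lambda_r).$$
As $K$ is fixed, the total size is $O(T)$. Each new variable is adjacent only to $c$, to $\tau_1,\dots,\tau_s$, and to at most one $z_j$. Deleting $c$ and $\tau_1,\dots,\tau_s$ leaves isolated vertices and cycles with pendant vertices. These have pathwidth at most three. $\square$

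*Proof of the lower bounds in Theorem 2.* Suppose that $\mathbb E[\mathrm{OPT}]$ can be computed in time $O(n^\alpha)$ for independent instances with a path decomposition of width at most $k$. We use this to count the solutions of a $K$-bin system, where $K$ is fixed below.

In case 2 of the theorem, use Lemma 6(1) and the bit of Lemma 2(2). In case 3, use Lemma 6(2) and the bit of Lemma 2(3). Every nonconstant monomial of $R_\theta$, with its sign, is then available on the bit. By repeating gadgets, we may assume that all signed monomials are obtained with the same positive integer factor $\Delta$.

By Lemma 2(1), we can also arrange that $3\Delta x$ is obtained, up to a constant, from $r$ copies of a *single* function of $\Gamma$ with all arguments but one fixed. We call these $r$ copies a *bundle*. The numbers $\Delta$ and $r$ depend only on $\Gamma$.

For each $\theta\in\{3T-1,3T\}$, build an instance in three steps.

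1. For each nonconstant monomial of $R_\theta$, take as many gadgets as the absolute value of its coefficient, each with its own auxiliary variables. For each item $j$, take a bundle on $z_j$. These constraints have total cost at most some $M=O(T)$ under every assignment.
2. For each variable of $R_\theta$, add $M+1$ copies of the gadget that confines it to the bit. The total cost is now at most some $M'=O(T^2)$.
3. Replace each constant $a\in D$ by the variable $\xi_a$, and add $M'+1$ copies of the constraints of $I_0$ from Lemma 1.

*Claim.* Suppose that the bundles of the items in $J$ are kept and all other bundles are deleted. Then the optimum is $\Delta\,m_\theta(J)+\beta_0+\beta_1|J|$, where $\beta_0$ and $\beta_1$ are known from the construction.

Costs are integers, so an optimal assignment is optimal on $I_0$. It thus assigns to the $\xi_a$ a permutation that leaves $\Gamma$ unchanged. Applying the inverse permutation to all variables, we may assume that $\xi_a=a$ for all $a$. Step 2 then forces the variables of $R_\theta$ into the bit. Minimizing over the auxiliary variables gives the claim.

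We now make the instance random. Constraints outside the bundles have probability 1. The $i$th constraint of each bundle has probability $p_i/(1+p_i)$, and all constraints are independent.

To obtain a path decomposition, start from that of $R_\theta$ and add the $\xi_a$ to all bags. For each gadget, duplicate a bag that contains its one or two arguments, and add its auxiliary variables to the copy. Treat the guards in the same way. The width grows by at most a constant $c_\Gamma$.

Independent constraints do not respect the bundles. We correct this by interpolation, a technique that goes back to Valiant [17]. Let $o(h)$ be the optimum when $h_j$ constraints of bundle $j$ are present, and let $e_0,\dots,e_r$ be the elementary symmetric polynomials. Then
$$\Phi(p_1,\dots,p_r):=\mathbb E[\mathrm{OPT}]\prod_{i=1}^r(1+p_i)^{2T}=\sum_{h\in\{0,\dots,r\}^{2T}}o(h)\prod_je_{h_j}(p_1,\dots,p_r).$$
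This polynomial has degree at most $2T$ in each variable. We find its coefficients from its values on $\{1,\dots,2T+1\}^r$.

Substitute $p_i=\lambda\zeta^i$, where $\zeta$ is a primitive $r$th root of unity, and compute exactly in $\mathbb Z[\zeta]$. Then $e_1,\dots,e_{r-1}$ vanish and $e_r=(-1)^{r+1}\lambda^r$. So only outcomes with complete or empty bundles survive. By the claim, the coefficient of $\lambda^{rT}$ is
$$(-1)^{(r+1)T}\sum_{|J|=T}\big(\Delta\,m_\theta(J)+\beta_0+\beta_1T\big).$$
We thus obtain $\sum_{|J|=T}m_\theta(J)$ for both values of $\theta$. By (6), the difference is the number of solutions.

We made $O(T^r)$ calls, on inputs of length $O(T^3)$. The total time is therefore $O(T^{3\alpha+c'_\Gamma})$, where $c'_\Gamma$ does not depend on $k$ or $K$.

Take $K=k-c_\Gamma-3$ in case 2, and $K=2^{k-c_\Gamma-4}$ in case 3. Then all calls have width at most $k$. For large $k$, Lemma 3 gives $3\alpha+c'_\Gamma>\varepsilon K$, and hence $\alpha>\varepsilon K/4$. Both lower bounds follow. $\square$

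## 4 Extensions

For a problem with a width parameter $k$, its *degree* is the infimum of all $\alpha$ such that inputs of width at most $k$ can be solved in time $O(n^\alpha)$.

### 4.1 Maximum flows

**Corollary 1.** *Consider directed multigraphs of treewidth at most $k$, with unit capacities and arcs that fail independently with given rational probabilities. The distribution of the maximum $s$-$t$ flow value can be computed in time $2^{O(k^2)}n^{O(k)}$. Under ETH, computing its expectation has degree $\Theta(k)$.*

*Proof.* Let $\Gamma=\{x(1-y),\,1-x,\,x\}$ on $\{0,1\}$, with 1 denoting the source side of a cut. The three functions represent inner arcs, arcs from $s$, and arcs to $t$. The optimum is the minimum cut, which equals the maximum flow. Arcs into $s$ or out of $t$ can be dropped, and an arc from $s$ to $t$ can be subdivided, with one half always present. The translation changes the width by at most a constant in either direction.

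The language is a core and contains a non-separable function. Its expressible functions are submodular, so none has exactly the minimizers $(0,1)$ and $(1,0)$. By Theorem 1 it is LP-tight, and Theorem 2(2) applies. $\square$

### 4.2 Maximum cuts

The next statement is in the original setting of [3], where the query concerns the network itself. The *moral graph* is the undirected graph in which each set $\{v\}\cup par(v)$ is made a clique.

**Corollary 2.** *Consider networks whose moral graph has treewidth at most $k$. Under ETH, computing the expected size of a maximum cut of the undirected subgraph induced by the true variables has degree $\Theta(2^k)$. This remains so when the variables are stochastically independent.*

*Proof.* Let $\Gamma=\{[x=y]\}$ on $\{0,1\}$. It is a core, and by Theorem 1 it is not LP-tight. The size of a maximum cut is the number of edges minus the optimum.

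For the upper bound, take a decision variable for each network variable. For each arc, take a constraint guarded by a new variable that is the conjunction of the ends of the arc. The width is $O(k)$, and each bag has at most $k+1$ decision variables. Lemma 4 and (5) give time $n^{O(2^k)}$. The expected number of edges is found by ordinary inference.

For the lower bound, view an independent instance as a multigraph with random edges. A loop only adds its probability to $\mathbb E[\mathrm{OPT}]$, so we may remove loops. Replace each edge $xy$ by a path $x,u,v,y$. Let $u$ be true with the probability of the edge, and let all other vertices be true with probability 1.

For given sides of $x$ and $y$, the best contribution of this path to a cut is $3-[x=y]$ if $u$ is true, and 1 otherwise. So the expected maximum cut is a known number minus $\mathbb E[\mathrm{OPT}]$. The pathwidth grows by at most two.

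Order the vertices by their first bag, and direct all edges forward. The parents of a vertex then lie in its first bag, so the moral graph has the same path decomposition. Let the tables ignore the parents, and apply Theorem 2(3). $\square$

### 4.3 Optimization in monadic second order logic

For general monadic second order optimization problems, the degree is not elementary in the formula, even on Markov chains. As in [3], formulas may test vertex labels and the values of variables. Let $\mathrm{tow}(h)$ be a tower of $h$ twos.

We use the encoding of Frick and Grohe [9]. For each $h$, they give code words for the numbers below $\mathrm{tow}(h)$, and a first order formula $\chi_h(x,y)$ on words, of length polynomial in $h$. If $x$ and $y$ are the first positions of two code words inside a word, then $\chi_h(x,y)$ holds exactly when these encode the same number.

**Theorem 3.** *Assume ETH. There are monadic second order formulas $\varphi_h(Y)$, of length polynomial in $h$, with the following property for all sufficiently large $h$. The expectation of $\min\{|Y| : \varphi_h(Y)\}$ cannot be computed in time $O(n^{\mathrm{tow}(h)})$ on networks that are labeled directed paths.*

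*Proof.* Take a $K$-bin system with $K=\mathrm{tow}(h+1)-1$. The path is a sequence of *records*. A record is labeled by a code word and has its first vertex marked. Each of its other variables copies its predecessor.

For each cycle, list its items in cyclic order, each as a record with the code of its global bin. The first record of a cycle is a fair coin, and each further record negates the previous one. The true records thus form a uniformly random set $J$ among those that meet all local demands. Append $2T-d_q$ records with code $q$ for each global bin $q$, and $\theta\in\{2T-1,2T\}$ records with code 0. The appended records are always true.

Let $\varphi_h(Y)$ say that there is a marked vertex $x$ such that $Y$ contains all true marked vertices $y$ with $\chi_{h+1}(x,y)$. The order of the path, which $\chi_{h+1}$ uses, is definable in monadic second order logic. The least size of such a set $Y$ is
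$$\min\Big(\theta,\ 2T+\min_{q\text{ global}}(J_q-d_q)\Big).$$
The differences $J_q-d_q$ sum to zero. So the expectations for the two values of $\theta$ differ by the probability that $J$ is a solution.

For fixed $h$ we have $n=O(T^2)$. For large $h$ we have $2\,\mathrm{tow}(h)\le\varepsilon K$, and Lemma 3 applies. $\square$

## 5 Conclusions

**Time considerations.** In the theorem of [3], the width and the formula affect only the constant factor in the number of operations. For expected optima they affect the degree of the running time, and under ETH this cannot be avoided. The lower bounds hold for each large fixed $k$, so allowing a larger constant factor does not help. They also apply to computing $\Pr(\mathrm{OPT}\ge t)$, with the degree lowered by at most one, since the expectation is a sum of $O(n)$ such probabilities. They concern exact answers only.

**Final conclusions.** Under ETH, the degree for a finite-valued language is $O(1)$, $\Theta(k)$ or $2^{\Theta(k)}$, and the case is decided by separability and LP-tightness of its core. Some questions remain.

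- In the third case, the degree lies between $\Omega(2^k)$ and $O(|D|^k)$. These bounds match for cores with two elements. What is the correct base for larger cores?
- What is the classification when cost functions may take the value $\infty$?
- Our hard instances contain variables that occur in many constraints. Which degrees are possible when the number of occurrences is bounded and infinite costs are allowed?
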